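# Doubly Smoothed Density Estimation from Occluded Images: An Anomaly Costs Only Its Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the background density at each pixel of a fixed camera from $N$ images of $M$ pixels, when these images themselves contain anomalies. The doubly smoothed (DS) estimator of Zeng et al. (2025) has mean squared error of order $(NM)^{-4/7}$ on clean images. It is inconsistent when anomalies cover a fixed fraction of the area. We let an adversary overwrite regions of any shape in every image, provided that each pixel is overwritten in at most a fraction $\epsilon<1/2$ of the images and the regions have total perimeter at most $\eta NM$. We introduce a *Winsorized DS* estimator with the same order of computational cost as the DS estimator. It retains the clean-data bias and standard deviation, including their constants, up to a term $O(\eta/h^3)$, where $h$ is the bandwidth. For $\beta$-Hölder densities, we prove that the minimax pointwise and integrated squared risks have orders
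$$
(NM)^{-\frac{2\beta}{2\beta+3}}+\eta^{\frac{2\beta}{\beta+3}}
\qquad\text{and}\qquad
(NM)^{-\frac{2\beta}{2\beta+3}}+\eta^{\frac{2\beta+3}{\beta+3}} .
$$
The same rates hold when only $\eta NM/4$ pixel values can be corrupted. The interiors of the anomalies therefore cost at most a constant factor.

*Keywords:* Adversarial Contamination; Anomaly Detection; Isoperimetric Inequality; Kernel Density Estimation; Minimax Rate; Multiscale Winsorization.

## 1 Introduction

Fixed cameras monitor production lines, roads and mines. A common way to detect unusual objects in their images is to estimate the distribution of the background at each pixel and flag improbable values. The quality of the detector then rests on the quality of a density estimate.

Zeng et al. (2025) proposed the doubly smoothed (DS) estimator for this task. It smooths over pixel values and over locations. Their main theorem gives a bias of order $h^2$ and a variance of order $(NMh^3)^{-1}$, and hence a mean squared error (MSE) of order $(NM)^{-4/7}$. The theorem assumes that all training pixels are independent draws from the target densities. Training images are usually unlabelled, however, and contain the very objects that one wants to detect.

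Consider an example. Divide the field of view into three vertical strips, and hide each strip behind an object in one third of the images, so that no image is clean. The DS estimator can then converge to two thirds of the true density. Robustness bounds stated in terms of the corrupted fraction of the data do not tend to zero either. Yet the boundaries of the objects involve only a fraction $O(M^{-1/2})$ of the pixels.

We show that the boundary fraction determines the statistical cost, whatever the shapes and contents of the objects. There are three results.

1. We construct a Winsorized DS (WDS) estimator that stays close to the DS estimator computed from the *unobserved clean images*. The difference is controlled by the perimeter of the anomalies. This extends the main theorem of Zeng et al. (2025), with its constants, to occluded images (Theorem 1).
2. The WDS estimator attains the minimax pointwise risk for every Hölder smoothness and every perimeter budget (Theorem 2).
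3. We determine the minimax integrated risk, which depends on the perimeter through a different exponent (Theorem 3).

The upper and lower bounds match without logarithmic factors.

Section 2 discusses related work. Section 3 gives the model, the estimators and the theorems, and Section 4 closes with open questions. All proofs are in the appendices.

## 2 Literature Review

Three lines of work are relevant: estimation from clean data, estimation with corrupted observations, and estimation with corrupted batches.

Pixelwise kernel estimates of the background were developed by Elgammal et al. (2002). On clean data, smoothing over locations as well is a form of conditional density estimation, whose minimax theory is well developed (Efromovich, 2007; Bertin et al., 2016). The first term in each of our rates is the classical rate for that problem.

Robust kernel estimators were studied by Kim and Scott (2012) and Humbert et al. (2020). For $n$ univariate observations with contamination proportion $\pi$, Liu and Gao (2019) found the pointwise minimax MSE $n^{-2\beta/(2\beta+1)}+\pi^{2\beta/(\beta+1)}$. Global losses were treated by Chen et al. (2016) and Uppal et al. (2020), and recently for regression by Li and Neykov (2026). These results charge for every corrupted observation. In an image, they charge for the area of an anomaly.

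When observations come in batches and most batches are clean, the effect of contamination decreases with the batch size (Qiao and Valiant, 2018; Jain and Orlitsky, 2021). Recent extensions allow heterogeneous batches (Tian et al., 2026) or a further level of corruption within batches (Aliakbarpour et al., 2026). There the batches are known in advance. In our model, every image may be heavily corrupted, and the corrupted regions have unknown shapes at all scales. We know of no earlier risk bound in terms of their perimeter.

Several of our tools have precedents. Winsorization is classical; see Lugosi and Mendelson (2021) for a modern analysis. Donoho and Yu (2000) used medians in a multiscale pyramid. The observation that noise summed over a planar square is comparable to its perimeter is due to Imry and Ma (1975). The coarse-graining of sets in Lemma 1 and Appendix C follows Fisher et al. (1984). The estimator in Section 3.5 is a min–max criterion in the spirit of Audibert and Catoni (2011) and Baraud et al. (2017). Our lower bounds use standard constructions. The new point is that they can be matched over a much larger class of anomalies.

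## 3 Density Estimation

Section 3.1 recalls the DS estimator, and Section 3.2 introduces the anomaly model and the WDS estimator. Section 3.3 gives its bias and variance. Sections 3.4 and 3.5 determine the pointwise and integrated minimax risks.

### 3.1 The DS Estimator

Let $\mathbb V=[0,1]$ be the value domain. Each image has $M=p^2$ pixels, indexed by $m\in\{1,\dots,p\}^2\subset\mathbb Z^2$ and located at $s_m=m/p$. Write $\mathbb S_M$ for the set of locations. The background values $Y_{im}$, $1\le i\le N$, are mutually independent, and $Y_{im}$ has density $f(\cdot,s_m)$ on $\mathbb V$.

Given a kernel $K$, put $\mathbb K(s)=K(s_{(1)})K(s_{(2)})$. The DS estimator computed from the background values is
$$
\widehat f_{\rm DS}(x,s)=\frac1N\sum_{i=1}^N\sum_m\psi_m(Y_{im}),
\qquad
\psi_m(y)=\frac{\omega_m}{h}K\Big(\frac{y-x}{h}\Big),
\tag{1}
$$
where the weights $\omega_m$ are proportional to $\mathbb K\{(s_m-s)/h\}$ and sum to one.

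Let $\mu_2=\int t^2K(t)\,dt$ and $\nu_0=\int K^2(t)\,dt$. Denote the second derivative of $f$ in $x$ by $\ddot f_x$ and its Hessian in $s$ by $\ddot f_s$. Theorem 1 of Zeng et al. (2025) states that
$$
\begin{aligned}
E\widehat f_{\rm DS}(x,s)&=f(x,s)+\frac{\mu_2h^2}{2}\Big[\ddot f_x(x,s)+{\rm tr}\{\ddot f_s(x,s)\}\Big]+o(h^2),\\
{\rm var}\,\widehat f_{\rm DS}(x,s)&=\frac{\nu_0^3f(x,s)+o(1)}{NMh^3}.
\end{aligned}
\tag{2}
$$
They assume three continuous derivatives, $M\asymp N^\alpha$, $Nh\to\infty$ and $Nh^3\to0$. They state the result for random locations and report an extension to evenly spaced ones. We work with evenly spaced pixels throughout.

### 3.2 The WDS Estimator

For a finite set $A\subset\mathbb Z^2$, let ${\rm Per}(A)$ be the number of nearest-neighbour edges of $\mathbb Z^2$ with exactly one endpoint in $A$. A family $(A_1,\dots,A_N)$ of sets of pixels is *admissible* if
$$
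\max_m\#\{i:m\in A_i\}\le\epsilon N
\qquad\text{and}\qquad
\sum_{i=1}^N{\rm Per}(A_i)\le\eta NM .
\tag{3}
$$
We observe values $X_{im}\in\mathbb V$ such that $X_{im}=Y_{im}$ whenever $m\notin A_i$. The sets $A_i$ are unknown. They and the values on them may be chosen with knowledge of $f$ and of all background values.

The WDS estimator computes the inner sum in (1) from small squares to large ones, and compares the images at each step. Fix a square $T_0\subset\mathbb Z^2$ that contains all pixels with $\omega_m\ne0$ and whose side is a power of two smaller than $2p$. Sites outside the image contribute zero to every sum. Repeatedly quartering $T_0$ produces its *dyadic squares*. Write $k_T$ for the side of such a square $T$, measured in pixels.

Fix a constant $q\ge3$, let $b=\|K\|_\infty\max_m\omega_m/h$, and set
$$
\lambda_T=16(q+3)\,b\,\big(1+k_Th^{1/4}\big).
$$
Starting from single pixels, perform two steps at each dyadic square $T$.

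1. *Add.* If $T=\{m\}$, set $W_i(T)=\psi_m(X_{im})$. Otherwise set $W_i(T)=\sum_{T'}V_i(T')$, where $T'$ runs over the four children of $T$.
2. *Winsorize.* Let $V_i(T)$ be the point nearest to $W_i(T)$ in the interval with centre ${\rm med}\{W_1(T),\dots,W_N(T)\}$ and radius $\lambda_T$.

For even $N$, the median is the average of the two middle values. The estimator is
$$
\widehat f_{\rm WDS}(x,s)=\frac1N\sum_{i=1}^NV_i(T_0).
\tag{4}
$$
It uses neither $\epsilon$ nor $\eta$. There are $O(M)$ dyadic squares and a median takes $O(N)$ operations, so (4) costs $O(NM)$, as does (1).

### 3.3 Theoretical Properties

We use four conditions. Limits are taken as $N\to\infty$.

- **(C1)** (*Kernel*) $K$ is a continuous symmetric probability density with $K(t)\le C(1+|t|)^{-4}$.
- **(C2)** (*Density*) $f$ is bounded by a constant $L$ and is twice continuously differentiable on $(0,1)^3$.
- **(C3)** (*Bandwidth*) $h\to0$, $Mh^2\to\infty$ and $NMh^{2q+3}\to0$.
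- **(C4)** (*Anomalies*) Condition (3) holds for a fixed $\epsilon<1/2$ and some $\eta=\eta_N\ge0$.

Condition (C1) includes the Gaussian kernel. Condition (C2) asks for one derivative fewer than Zeng et al. (2025) do. In (C3), the requirement $Mh^2\to\infty$ means that the spatial kernel covers many pixels. The last requirement in (C3) holds automatically when $h\asymp(NM)^{-1/7}$. It also follows from their conditions when $q\ge3\alpha/2$. Condition (C4) replaces the assumption that the images are clean.

**Theorem 1.** *Assume (C1)–(C4).*

*(a) For all large $N$ and every $(x,s)\in\mathbb V\times\mathbb S_M$, there is a random variable $R$, depending only on the background values, with $ER^2\le Ch^{2q}$ and the following property. Simultaneously for all admissible anomalies,*
$$
\big|\widehat f_{\rm WDS}(x,s)-\widehat f_{\rm DS}(x,s)\big|
\le\frac{C}{NMh^3}\sum_{i=1}^N{\rm Per}(A_i\cap T_0)+R
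\le\frac{C\eta}{h^3}+R .
\tag{5}
$$
*The constant $C$ depends only on $K$, $L$, $q$ and $\epsilon$.*

*(b) If in addition $(x,s)$ stays in a compact subset of $(0,1)^3$, then*
$$
\begin{aligned}
E\widehat f_{\rm WDS}(x,s)&=f(x,s)+\frac{\mu_2h^2}{2}\Big[\ddot f_x(x,s)+{\rm tr}\{\ddot f_s(x,s)\}\Big]+o(h^2)+O\Big(\frac{\eta}{h^3}\Big),\\
\big\{{\rm var}\,\widehat f_{\rm WDS}(x,s)\big\}^{1/2}&=\frac{\{\nu_0^3f(x,s)\}^{1/2}+o(1)}{(NMh^3)^{1/2}}+O\Big(\frac{\eta}{h^3}\Big).
\end{aligned}
$$

The proof is in Appendix A. When $\eta=0$, part (b) reduces to (2), so Winsorization has no first-order cost on clean images. With $h\asymp(NM)^{-1/7}$, both expansions in (2) remain valid whenever $\eta=o\{(NM)^{-5/7}\}$.

Changing one pixel can move the DS estimator by an amount of order $(NMh^3)^{-1}$. By (5), an anomaly affects the WDS estimator by at most that order per boundary edge. For a compactly supported kernel, $T_0$ can be taken with side $O(hp)$, and then only the anomalies near $s$ matter.

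The grid point approximation of Zeng et al. (2025) is a convex combination of DS estimates at one location, with weights independent of the images. Inequality (5) therefore also holds between the grid point versions of the two estimators.

### 3.4 Optimal Bandwidth and Pointwise Risk

We next show that the perimeter term cannot be improved. For $\beta>0$, let $l=\lceil\beta\rceil-1$. A function on $[0,1]^3$ has *Hölder norm at most $L$* if its partial derivatives of orders $0,\dots,l$ are bounded by $L$, and those of order $l$ are $(\beta-l)$-Hölder with constant $L$. Let $\mathcal F(\beta,L)$ consist of the functions of this kind that are densities in $x$ for every $s$.

Put $h_*=(NM)^{-1/(2\beta+3)}$. In the next two theorems, the supremum is over $f\in\mathcal F(\beta,L)$ and over all possibly randomized ways of producing admissible anomalies.

**Theorem 2.** *Fix $\beta>0$, $L\ge2$ and $\epsilon\in(0,1/2)$. Let $N\to\infty$ with $M\ge N^{2/(2\beta+1)}$ and $\log M=o(N)$, and let $\eta=\eta_N\in[0,1]$ be arbitrary. For $(x,s)\in[1/4,3/4]^3$ with $s\in\mathbb S_M$,*
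$$
\inf_{\widehat f}\sup E\big\{\widehat f(x,s)-f(x,s)\big\}^2
\asymp(NM)^{-\frac{2\beta}{2\beta+3}}+\eta^{\frac{2\beta}{\beta+3}} .
$$
*When $\eta\to0$, this rate is attained by the WDS estimator with local polynomial weights, $q\ge\max(\beta,3)$ and*
$$
h=\max\big\{h_*,\ \eta^{1/(\beta+3)}\big\}.
$$

The upper bound is proved in Appendix B and the lower bound in Appendix D. For $\beta=2$, the requirement $M\ge N^{2/5}$ is the one under which Zeng et al. (2025) compare the DS estimator with pixelwise estimation. Theorem 2 then says that the order $(NM)^{-4/7}$ is attainable if and only if $\eta=O\{(NM)^{-5/7}\}$.

Both restrictions in (3) are needed. If $\eta$ is bounded away from zero, Theorem 2 rules out uniform consistency. If $\epsilon=1/2$ and $N$ is even, draw half of the images from one background and half from another. Either background then explains the data, with $\eta=2M^{-1/2}$.

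### 3.5 Integrated Risk

An adversary can spend the whole perimeter near one point, but cannot do so near all points at once. The integrated loss
$$
\|\widehat f-f\|_M^2=\frac1M\sum_m\int_0^1\{\widehat f(x,s_m)-f(x,s_m)\}^2\,dx
$$
therefore admits a faster rate, which we attain with a second estimator.

Let $\gamma_{im}(g)=\int g^2(y,s_m)\,dy-2g(X_{im},s_m)$ be the least squares contrast. A *candidate* is a pair $(g,A')$, where $g$ belongs to a finite net of $\mathcal F(\beta,L)$, specified in Appendix C, and $A'$ is an admissible family. Two candidates are compared on the pixels that both regard as clean:
$$
\Psi(g,A';g',A'')=\frac1{NM}\sum_{i=1}^N\ \sum_{m\notin A_i'\cup A_i''}\{\gamma_{im}(g)-\gamma_{im}(g')\}.
$$
Define
$$
(\widetilde f,\widetilde A)\in\mathop{\rm argmin}_{(g,A')}\ \max_{(g',A'')}\Psi(g,A';g',A'').
\tag{6}
$$

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$
\inf_{\widehat f}\sup E\|\widehat f-f\|_M^2
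\asymp(NM)^{-\frac{2\beta}{2\beta+3}}+\eta^{\frac{2\beta+3}{\beta+3}},
$$
*and $\widetilde f$ attains this rate.*

The proof is in Appendices C and D. The lower bounds in both theorems change at most $\eta NM/4$ pixel values. The upper bounds allow as many as $\epsilon NM$ values to change.

To illustrate, suppose that the objects in each image have total perimeter of the order of the image width, so that $\eta\asymp M^{-1/2}$. This covers the example in Section 1, where the DS estimator is inconsistent.

- For $\beta=2$, the pointwise minimax MSE has order $M^{-2/5}$, and the integrated risk has order $(NM)^{-4/7}+M^{-7/10}$. The latter equals the clean-data rate exactly when $M\gtrsim N^{40/9}$.
- For $\beta=3$, the integrated risk has order $(NM)^{-2/3}+M^{-3/4}$. When $M\gg N^{16/5}$, this is smaller than the order $(NM)^{-4/7}$ that the DS estimator attains on clean images.

## 4 Conclusion

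The bias and variance expansions of the DS estimator extend to images with adversarial occlusions, after a multiscale Winsorization that keeps the order of the computational cost. Provided each pixel is clean in a fixed majority of the images, the pointwise and integrated minimax rates depend on the occlusions only through their total perimeter.

Several questions remain. The estimator (6) is defined by exhaustive search, and we do not know whether its rate is attainable in polynomial time. The rate-optimal procedures use $\beta$ and $\eta$. The constant in $\lambda_T$ was chosen for the proof and has not been tuned numerically. Finally, like Zeng et al. (2025), we assume that the background values are independent.

## Appendix A: Proof of Theorem 1

Constants $C$ may change from line to line. They never depend on $N$, $M$, $h$ or $\eta$. We use Bennett's bound in the following form. If $U$ is a sum of independent centred variables, each bounded in absolute value by $B$, then
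$$
Ee^{aU}\le\exp\big\{{\rm var}(U)\,B^{-2}e^{|a|B}\big\},\qquad a\in\mathbb R.
\tag{7}
$$

### A.1 Counting squares

Fix $\tau\in[1/2,1)$ and $A\subset T_0$. Call a square $T$ *dense* for $A$ if $|A\cap T|\ge\tau|T|$. Give $T_0$ a parent of twice its side, having $T_0$ as one quarter. This parent is never dense. Call a dyadic square $T\subset T_0$ a *switch* of $A$ if exactly one of $T$ and its parent is dense.

**Lemma 1.** *The set $A$ has at most $32\,{\rm Per}(A)/\{\tau(1-\tau)k\}$ switches of side $k$.*

*Proof.* The parent of such a switch contains at least $\tau k^2$ sites in $A$ and at least $(1-\tau)k^2$ sites outside $A$. Join each site of the first kind to each site of the second kind by moving horizontally and then vertically. Every such path stays in the parent and uses a boundary edge of $A$. Any one edge lies on at most $(2k)^3$ paths. The parent thus contains at least $\tau(1-\tau)k/8$ boundary edges. Parents of the same size are disjoint, and each has four children. ∎

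### A.2 A deterministic bound

Define
$$
S_i(T)=\sum_{m\in T}\psi_m(Y_{im}),\qquad
\theta(T)=ES_i(T),\qquad
e_i(T)=\big(|S_i(T)-\theta(T)|-\lambda_T/2\big)_+ .
$$
Take $\tau=1/2+\epsilon$ and $\rho=1/2-\epsilon/\tau>0$. Let $\mathcal W_i$ be the set of switches of $A_i\cap T_0$.

**Lemma 2.** *For all admissible anomalies,*
$$
\Big|\sum_i\{V_i(T_0)-S_i(T_0)\}\Big|
\le\frac2\rho\sum_i\Big\{\sum_{T\in\mathcal W_i}\lambda_T+\sum_{T}e_i(T)\Big\},
$$
*where the last sum is over all dyadic squares of $T_0$.*

*Proof.* The recursion commutes with a change of sign, so it suffices to bound the sum from above. We split the error into a part common to all images and individual parts. Specifically, we construct nonnegative numbers $c(T)$ and $d_i(T)$ such that, for every $i$,
$$
V_i(T)\le S_i(T)+c(T)+d_i(T),
\qquad
d_i(T)\le2\lambda_T+e_i(T).
\tag{8}
$$

*Step 1: construction.* If $T$ is a single site, put $c=0$ and $d_i=\{W_i(T)-S_i(T)\}_+$. Otherwise put $c=\sum_{T'}c(T')$ and $d_i=\sum_{T'}d_i(T')$, summing over the children. In both cases $W_i(T)\le S_i(T)+c+d_i$.

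Let $z={\rm med}_i\{d_i+e_i(T)\}\ge0$. The median is monotone and translation equivariant. Hence, for every $i$,
$$
{\rm med}_jW_j(T)\le\theta(T)+\lambda_T/2+c+z\le S_i(T)+\lambda_T+e_i(T)+c+z .
$$
The value $V_i(T)$ is at most $\max\{W_i(T),\,{\rm med}_jW_j(T)-\lambda_T\}$. It is also at most ${\rm med}_jW_j(T)+\lambda_T$. Therefore (8) holds with
$$
c(T)=c+z,\qquad d_i(T)=e_i(T)+\min\{(d_i-z)_+,\,2\lambda_T\}.
$$

*Step 2: a potential.* Let $O(T)$ be the set of images $i$ for which $T$ is dense for $A_i\cap T_0$. By (3), $\sum_i|A_i\cap T|\le\epsilon N|T|$, and so $|O(T)|\le\epsilon N/\tau$.

At least $N/2$ images satisfy $d_i+e_i(T)\ge z$, and at least $\rho N$ of them lie outside $O(T)$. For these images, $(d_i-z)_+\le d_i+e_i(T)-z$. For all others, $(d_i-z)_+\le d_i$. It follows that
$$
\Phi(T):=\rho Nc(T)+\sum_{i\notin O(T)}d_i(T)
\le\rho Nc+\sum_{i\notin O(T)}\{d_i+2e_i(T)\}.
\tag{9}
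$$
Thus an increase in the common error is paid for by a decrease in the individual errors.

*Step 3: summation.* For a single site, $c=0$ and $d_i=0$ for $i\notin O(T)$. Hence $\Phi(T)\le2\sum_{i\notin O(T)}e_i(T)$. For a larger square, (8) and (9) give
$$
\Phi(T)\le\sum_{T'}\Big[\Phi(T')+\sum_{i\in O(T')\setminus O(T)}\{2\lambda_{T'}+e_i(T')\}\Big]+2\sum_{i\notin O(T)}e_i(T).
$$
At the root, (8) gives
$$
\sum_i\{V_i(T_0)-S_i(T_0)\}\le\rho^{-1}\Phi(T_0)+\sum_{i\in O(T_0)}\{2\lambda_{T_0}+e_i(T_0)\}.
$$
If $i\in O(T')\setminus O(T)$, then $T'\in\mathcal W_i$. If $i\in O(T_0)$, then $T_0\in\mathcal W_i$. When the recursion is unrolled, each $e_i(T)$ has total coefficient at most $2/\rho$, as does each $\lambda_T$ with $T\in\mathcal W_i$. ∎

### A.3 Proof of part (a)

The next lemma allows general functions $\psi_m$, for later use.

**Lemma 3.** *Let $h\le1/2$ and $f\le L$. Suppose that*
$$
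\|\psi_m\|_\infty\le b\le\frac{C_0}{Mh^3},\qquad\int\psi_m^2\le C_0b^2h .
$$
*Then the estimators (1) and (4), formed with these $\psi_m$ and $b$, satisfy (5) with $ER^2\le Ch^{2q}$. The constant depends only on $C_0$, $L$, $q$ and $\epsilon$.*

*Proof.* All sums over $k$ run over powers of two. There are at most $4M/k^2$ dyadic squares of side $k$. Put $k_0=h^{-q-3}$ and $P_i={\rm Per}(A_i\cap T_0)$. We use Lemma 1 for $k\le k_0$ and count all squares for $k>k_0$:
$$
\sum_{T\in\mathcal W_i}\lambda_T
\le CbP_i\sum_{k\le k_0}\big(k^{-1}+h^{1/4}\big)+Cb\sum_{k>k_0}\frac Mk
\le CbP_i+Ch^q .
$$
The last step uses the boundedness of $h^{1/4}\log(1/h)$.

Next fix $T$ of side $k$. Put $B=2b(1+kh^{1/4})$ and $a=\log(1/h)/(2B)$. Then ${\rm var}\,S_i(T)\le Ck^2b^2h\le Ch^{1/2}B^2$ and $e^{aB}=h^{-1/2}$. By (7),
$$
E\exp\{a|S_i(T)-\theta(T)|\}\le C.
$$
Since $e^{-a\lambda_T/2}=h^{2q+6}$, we get $P\{e_i(T)>y\}\le Ch^{2q+6}e^{-ay}$ for $y\ge0$. Hence $\{Ee_i^2(T)\}^{1/2}\le Cbkh^{q+3}$. By Minkowski's inequality,
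$$
\Big[E\Big\{\frac1N\sum_{i,T}e_i(T)\Big\}^2\Big]^{1/2}
\le C\sum_k\frac M{k^2}\,bkh^{q+3}\le Ch^q .
$$
Lemma 2 now gives the first inequality in (5), with $R=Ch^q+2(\rho N)^{-1}\sum_{i,T}e_i(T)$.

The perimeter of a set is twice the total number of its maximal horizontal and vertical runs. Intersecting with a square does not increase this number. Thus $P_i\le{\rm Per}(A_i)$, which gives the second inequality. ∎

Under (C1) and (C3), Riemann sums show that $\sum_m\mathbb K\{(s_m-s)/h\}\ge Mh^2/C$ for all $s\in\mathbb S_M$ and all large $N$. So $\max_m\omega_m\le C/(Mh^2)$, and the functions in (1) satisfy the assumptions of Lemma 3. This proves part (a).

### A.4 Proof of part (b)

We first verify (2) under our conditions. Let $Z$ have density $K$. Independently, let $Z'$ equal $(s_m-s)/h$ with probability $\omega_m$. With $f$ extended by zero,
$$
E\widehat f_{\rm DS}(x,s)=Ef(x+hZ,s+hZ').
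$$
The variable $Z'$ lies on a lattice of mesh $1/(hp)\to0$. By (C1) and dominated convergence for Riemann sums, each coordinate of $Z'$ has second moment $\mu_2+o(1)$, and
$$
P(|Z|+|Z'|>y)\le Cy^{-3},\qquad Mh^2\sum_m\omega_m^2\to\nu_0^2 .
$$

Take a small cube of fixed size centred at $(x,s)$. The point $(x+hZ,s+hZ')$ leaves it with probability $O(h^3)$. On the cube, its law is symmetric in each coordinate. The linear and mixed terms of the Taylor expansion therefore have mean zero. The remainder contributes $o(h^2)$, because $Z^2+|Z'|^2$ is uniformly integrable. This gives the first line of (2).

By independence,
$$
NMh^3\,{\rm var}\,\widehat f_{\rm DS}(x,s)=\sum_mMh^2\omega_m^2\Big\{\int K^2(t)f(x+ht,s_m)\,dt+O(h)\Big\}.
$$
The coefficients $Mh^2\omega_m^2$ have total mass $\nu_0^2+o(1)$. They are at most $C\omega_m$, so they concentrate at $s$. This gives the second line of (2).

By part (a), the means and the standard deviations of the two estimators differ by at most $C(\eta h^{-3}+h^q)$. Finally, $h^q=o(h^2)$ and $h^q=o\{(NMh^3)^{-1/2}\}$ by (C3). ∎

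## Appendix B: Upper Bound in Theorem 2

We record the standard properties of local polynomial weights; compare Tsybakov (2009, Section 1.6).

**Lemma 4.** *Let $1/p\le t\le1$, $x\in\mathbb V$ and $s\in\mathbb S_M$. There are weights $\omega_m^*$ supported on $\{|s_m-s|_\infty\le t\}$ and a function $K^*$ supported on $\mathbb V\cap[x-t,x+t]$, with $|\omega_m^*|\le C/(Mt^2)$ and $|K^*|\le C/t$, such that*
$$
\sup_y\Big|\sum_m\omega_m^*\varphi(y,s_m)-\varphi(y,s)\Big|\le Ct^\beta,
\qquad
\Big|\int K^*(y)\varphi(y,s)\,dy-\varphi(x,s)\Big|\le Ct^\beta
$$
*for every $\varphi$ of Hölder norm at most $2L$.*

*Proof.* If $tp<\beta+1$, put unit weight at $s$. Otherwise let $n=\lfloor tp\rfloor>\beta$. In each coordinate, choose $n$ consecutive grid points that include the corresponding coordinate of $s$, and fit a polynomial of degree $l$ by least squares.

The Gram matrix with entries $n^{-1}\sum_{j=1}^n(j/n)^{u+v}$, $0\le u,v\le l$, is positive definite. It converges to the Hilbert matrix, so its inverse is bounded uniformly in $n$. The fitted value at $s$ therefore has weights bounded by $C/n$, and it reproduces polynomials of degree $l$. Let $\omega_m^*$ be the products of these weights over the two coordinates.

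Define $K^*$ by continuous least squares on an interval of length $t$ in $\mathbb V$ that contains $x$. Taylor's theorem gives both bounds. ∎

Let $h=\max\{h_*,\eta^{1/(\beta+3)}\}$. If $h>1/2$, the zero estimator attains the stated order. Otherwise apply Lemma 4 with $t=h$. This is allowed because $M\ge N^{2/(2\beta+1)}$ is equivalent to $h_*\ge1/p$.

Take $\psi_m=\omega_m^*K^*$ and $b=C/(Mh^3)$. The estimator (1) then has bias at most $Ch^\beta$ and variance at most $C/(NMh^3)$. By Lemma 3, the MSE of (4) is at most
$$
C\Big(h^{2\beta}+\frac1{NMh^3}+\frac{\eta^2}{h^6}+h^{2q}\Big)\le Ch^{2\beta}. \qquad ∎
$$

## Appendix C: Upper Bound in Theorem 3

Define $r$, $t$ and $D$ by
$$
r^2=t^{2\beta+3}=\max\big\{h_*^{2\beta},\ \eta^{(2\beta+3)/(\beta+3)}\big\},\qquad D=NMr^2 .
$$
Then $\eta NM\le Dt^{-\beta}$ and $1\le r^{-3/\beta}\le D$. A $\beta$-Hölder ball on $[0,1]^3$ has supremum-norm metric entropy $O(r^{-3/\beta})$ at radius $r$ (Kolmogorov and Tikhomirov, 1961). In (6), we can therefore use an $r$-net $\mathcal N\subset\mathcal F(\beta,L)$ for that norm with $\log|\mathcal N|\le CD$. Since the loss of $\widetilde f$ is bounded, we may assume $t\le1/2$.

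### C.1 Noise outside sets of small perimeter

Write $U_{im}(\varphi)=\varphi(Y_{im},s_m)-E\varphi(Y_{im},s_m)$.

**Lemma 5.** *Let $\mathcal G$ be a family of at most $e^{CD}$ functions, each with Hölder norm at most $2L$ and $\|\varphi\|_M\le r$. Put*
$$
Z=\frac1{NM}\max\Big(\sum_i\sum_{m\notin H_i}U_{im}(\varphi)\Big)_+,
$$
*where the maximum is over $\varphi\in\mathcal G$ and all sets of pixels $H_1,\dots,H_N$ with $\sum_i{\rm Per}(H_i)\le2\eta NM$. Then $EZ^2\le Cr^4$.*

*Proof.* We use the following consequence of the union bound. If at most $e^{D_1}$ variables $W_j$ satisfy $Ee^{aW_j}\le e^{D_2}$, where $a>0$ and $D_1,D_2\ge0$, then
$$
\big\{E(\max_jW_j)_+^2\big\}^{1/2}\le(D_1+D_2+2)/a .
\tag{10}
$$

*Step 1: two interpolation bounds.* Put $u=r^{1/(\beta+1)}$ and $\kappa=\beta/(4\beta+4)$. Both $t$ and $u$ lie in $[h_*,1]\subset[1/p,1]$. Apply Lemma 4 at scales $t$ and $u$, together with the Cauchy–Schwarz inequality. For $\varphi\in\mathcal G$, this gives
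$$
\begin{aligned}
\max_m\|\varphi(\cdot,s_m)\|_\infty&\le C(t^\beta+t^{-3/2}r)\le Ct^\beta,\\
\max_m\|\varphi(\cdot,s_m)\|_{L^2(\mathbb V)}&\le C(u^\beta+u^{-1}r)\le Ct^{\beta+2\kappa}.
\end{aligned}
\tag{11}
$$

*Step 2: decomposition by scale.* Let $T_0$ now contain the whole image, and take $\tau=1/2$. For a set $H$, let $H^{(k)}$ be the union of its dense dyadic squares of side $k$. It is empty when $k$ exceeds the side of $T_0$. We have $H^{(1)}=H$, and $1_{H^{(k)}}-1_{H^{(2k)}}$ is a signed sum of the indicators of the switches of side $k$.

Choose a power of two $k_1$ with $t^{-\beta-\kappa}\le k_1<2t^{-\beta-\kappa}$. Then
$$
1-1_{H_i}=\big(1-1_{H_i^{(k_1)}}\big)-\sum_{k<k_1}\big(1_{H_i^{(k)}}-1_{H_i^{(2k)}}\big).
\tag{12}
$$
By Lemma 1, the sets $H_i$ together have at most $n_k=CDt^{-\beta}/k$ switches of side $k$.

There are at most $6NM$ pairs $(i,T)$. The number of ways to choose at most $n$ of them, with signs, is at most
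$$
r^{-2n}(1+2r^2)^{6NM}\le\exp\big[C\{n\log(1/t)+D\}\big].
\tag{13}
$$

*Step 3: the coarse term.* The sets $H_i^{(k_1)}$ are determined by the switches of side at least $k_1$. There are at most $2n_{k_1}\le CDt^\kappa$ of these. By (13), there are at most $e^{CD}$ possibilities for $\varphi$ and these sets.

For each possibility, the sum $W=\sum_i\sum_{m\notin H_i^{(k_1)}}U_{im}(\varphi)$ has bounded summands and variance at most $LD$. So $Ee^W\le e^{CD}$ by (7). By (10), the first term in (12) contributes at most $CD$ to $NM(EZ^2)^{1/2}$.

*Step 4: the fine terms.* Fix $k<k_1$, and put
$$
B_k=C_1t^\beta(1+kt^\kappa),\qquad a_k=2\kappa\log(1/t)/B_k .
$$
By (11), we can choose $C_1$ so that $|U_{im}(\varphi)|\le B_k$. Also $B_k\le C$, because $k<k_1$.

Let $W$ be a signed sum of at most $n_k$ distinct terms $\sum_{m\in T}U_{im}(\varphi)$, with each $T$ of side $k$. These terms are independent. By (11),
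$$
{\rm var}\,W\le Cn_kk^2t^{2\beta+4\kappa}\le Cn_kt^{2\kappa}B_k^2 .
$$
Since $e^{a_kB_k}=t^{-2\kappa}$, (7) gives $Ee^{a_kW}\le e^{Cn_k}$. By (10) and (13), scale $k$ contributes at most
$$
\frac C{a_k}\{n_k\log(1/t)+D\}\le CD\Big\{\frac1k+t^\kappa+\frac1{\log(1/t)}\Big\}.
$$
There are $O\{\log(1/t)\}$ powers of two below $k_1$, so these contributions sum to at most $CD$. Hence $NM(EZ^2)^{1/2}\le CD$. ∎

### C.2 Analysis of the estimator

Choose $g_0\in\mathcal N$ with $\|g_0-f\|_\infty\le r$. Apply Lemma 5 to the functions
$$
\frac{g-g_0}{\max\{1,\|g-g_0\|_M/r\}},\qquad g\in\mathcal N .
$$
Let $A$ be the true family of anomalies and let $(g,A')$ be any candidate. Put $\varphi=g-g_0$ and $v_m=\int\varphi^2(y,s_m)\,dy$. For $m\notin A_i$,
$$
\begin{aligned}
\gamma_{im}(g_0)-\gamma_{im}(g)
&=2U_{im}(\varphi)-v_m+2\int\{\varphi(f-g_0)\}(y,s_m)\,dy\\
&\le2U_{im}(\varphi)-v_m/2+2r^2 .
\end{aligned}
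$$
The sets $H_i=A_i\cup A_i'$ have total perimeter at most $2\eta NM$. Each pixel lies outside at least $(1-2\epsilon)N$ of them. Therefore
$$
\begin{aligned}
\Psi(g_0,A;g,A')
&\le-\frac{1-2\epsilon}2\|\varphi\|_M^2+2r^2+2Z\max\{1,\|\varphi\|_M/r\}\\
&\le-\frac{1-2\epsilon}4\|\varphi\|_M^2+\Xi ,
\end{aligned}
\tag{14}
$$
where $\Xi=C(r^2+Z^2/r^2)$. This holds even if $A$ depends on the background values, because $Z$ is a maximum over all families $(H_i)$.

Since $(g_0,A)$ is a candidate, (6) and (14) imply $\Psi(\widetilde f,\widetilde A;g_0,A)\le\Xi$. The criterion $\Psi$ changes sign when the candidates are exchanged. So (14) also gives
$$
\Psi(\widetilde f,\widetilde A;g_0,A)\ge\frac{1-2\epsilon}4\|\widetilde f-g_0\|_M^2-\Xi .
$$
Thus $E\|\widetilde f-g_0\|_M^2\le CE\Xi\le Cr^2$. As $\|g_0-f\|_M\le r$, the upper bound follows. ∎

## Appendix D: Lower Bounds in Theorems 2 and 3

Choose a smooth function $\chi$ supported in $[-1/4,1/4]^3$, equal to one on $[-1/8,1/8]^3$, and with zero integral in its first argument. For $t\in[h_*,1]$ and $z_0=(x,s)\in[1/4,3/4]^3$ with $s\in\mathbb S_M$, put
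$$
\varphi_t(z)=c\,t^\beta\chi\{(z-z_0)/t\}.
$$
For a small constant $c>0$, both $f_0=1$ and $f_1=1+\varphi_t$ belong to $\mathcal F(\beta,L)$ and are at least $1/2$. Since $tp\ge1$, the bump involves at most $CMt^2$ pixels, and
$$
\varphi_t(z_0)=ct^\beta,\qquad\|\varphi_t\|_M^2\asymp c^2t^{2\beta+3}.
\tag{15}
$$

We use the two-point inequality. If two data distributions have total variation distance $\delta$ and their targets are at distance $\Delta$, then every estimator has squared risk at least $\Delta^2(1-\delta)/4$ under one of them.

*The sampling term.* Take $t=h_*$ and no anomalies. The Kullback–Leibler divergence between the two data distributions is at most $2NM\|\varphi_t\|_M^2\le Cc^2$. For small $c$, Pinsker's inequality and the two-point inequality give a pointwise risk of order at least $h_*^{2\beta}$.

For the integrated risk, place $J\asymp h_*^{-3}$ such bumps with centres at mutual supremum distance at least $h_*$. Add an arbitrary subset of them to $f_0$. For small $c$, all the resulting functions lie in $\mathcal F(\beta,L)$, and subsets differing in one bump give divergence at most one. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that any procedure misclassifies a fixed fraction of the bumps in expectation, for some subset. By (15), the integrated risk is of order at least $Jh_*^{2\beta+3}\asymp h_*^{2\beta}$.

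*The perimeter term.* Take $t=\eta^{1/(\beta+3)}$. If $t<h_*$, the sampling term dominates in both theorems, so assume $t\ge h_*$.

Under $f_0$, use no anomalies. Under $f_1$, couple each $Y_{im}$ maximally with a uniform variable $Y_{im}'$, independently over $(i,m)$. Let $A_i=\{m:Y_{im}'\ne Y_{im}\}$. The probability that $m\in A_i$ is at most $Cct^{\beta+1}$, and it vanishes outside the bump. Hence
$$
E\sum_i|A_i|\le Cc\,NMt^{\beta+3}=Cc\,\eta NM .
$$
For small $c$, Markov's inequality gives $\sum_i|A_i|\le\eta NM/4$ with probability at least $7/8$. On that event the perimeter condition in (3) holds, since ${\rm Per}(A_i)\le4|A_i|$.

We may also assume that $P(m\in A_i)\le\epsilon/2$. By Hoeffding's inequality, the first condition in (3) then fails with probability at most $Me^{-\epsilon^2N/2}$. This is below $1/8$ for large $N$, because $\log M=o(N)$.

Set $X=Y'$ if both events hold, and otherwise use no anomalies. This mechanism is admissible, and the resulting data distribution is within total variation $1/4$ of that under $f_0$. By (15) and the two-point inequality, the pointwise and integrated risks are of orders at least
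$$
t^{2\beta}=\eta^{2\beta/(\beta+3)}
\qquad\text{and}\qquad
t^{2\beta+3}=\eta^{(2\beta+3)/(\beta+3)},
$$
respectively. This completes the proofs of Theorems 2 and 3. ∎
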